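# A Short Proof of the Asymptotic Optimality of Mallows-type Averaging Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu, Wang, Xie, Yu and Zhang (2023) show that Mallows-type averaging of linear smoothers asymptotically attains the loss of the best convex combination. Their setting has independent errors with bounded fourth moments, smoothers with bounded spectral norms, and $M_T$ candidates with $M_T^2$ negligible relative to the minimum risk. When variances are estimated, the traces or diagonal entries of the smoothers must also be small in absolute value. We give one short, self-contained proof for all four of their criteria. The loss is quadratic in the weights, so its fluctuations span a space of random variables of dimension at most $M_T^2$. A variance bound at each fixed weight therefore gives uniform control. Two of the original conditions are not needed. Under heteroskedasticity we assume that the fourth moment of each error is at most a constant times its variance. The original proof uses this tacitly, and we show that the theorem is false if it is omitted.

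**Keywords:** model averaging, Mallows criterion, asymptotic optimality, linear smoothers, heteroskedasticity

## 1 Introduction

A forecaster with many predictors seldom knows which of them to use, and a common remedy is to average over candidate models. Weights chosen by a Mallows-type criterion are usually justified by asymptotic optimality: the ratio of their loss to the smallest loss over all weights tends to one. The weights range over a simplex of growing dimension, and the main task in a proof is to show that the criterion tracks the loss uniformly on that simplex.

This line of work goes back to Li (1987) for model selection and Hansen (2007) for averaging nested least squares fits with discrete weights. Wan et al. (2010) allow non-nested models and continuous weights. Zhang (2021) proves optimality for least squares under bounded fourth moments and the condition $M_T^2/\xi_T\to0$, where $M_T$ is the number of candidates and $\xi_T$ is the minimum risk. Qiu et al. (2023) extend that result to general linear smoothers, with variances either known or estimated from the averaged residuals. They call the method Mallows-type averaging machine learning (MAML).

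A related literature develops finite-sample bounds, as in Bellec (2018). Peng (2025) builds on Zhang (2021) to bound the risk of averaged projections under fourth moments. Peng (2026) obtains an excess loss of order $M_T$ for affine estimators by chaining and peeling. That rate is sharper than anything proved here, but it assumes i.i.d. sub-Gaussian errors with known variance and so does not contain the theorems of Qiu et al. (2023).

The only proof of those theorems known to us is the original one, which adapts Zhang (2021). It splits the random error into four terms and bounds the supremum of each through an auxiliary positive definite matrix. Two of the four require a further maximization over the candidates. Variance estimation then takes two separate five-term expansions, one of which relies on an inequality of Whittle (1960).

In this paper, we take the supremum once, in a lemma that does not involve the smoothers. A random polynomial of degree two in the weights is a combination of at most $M_T^2$ fixed random variables. Chebyshev's inequality consequently holds for all weights simultaneously, at the cost of a factor $M_T^2$. What remains is to check, at a single weight, that three variances are at most a constant times the risk. One elementary inequality gives all three. The argument needs no auxiliary matrices, union bounds or outside results, and it treats homoskedastic and heteroskedastic errors together.

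The tools are classical. Lemma 1 is a form of the multivariate Chebyshev inequality (Chen, 2007; Navarro, 2013), read as a simultaneous bound in the manner of Scheffé (1953). Zhang (2021) and Qiu et al. (2023) already combine the Cauchy–Schwarz and Markov inequalities for expressions that are linear in the weights. Lemma 2 is a standard variance calculation. The estimate (A7) parallels bounds in Qiu et al. (2023), and the final comparison of criterion and loss is the one familiar from Li (1987). Our contribution is to apply the simultaneous bound to the whole loss, viewed as linear in the products of the weights and normalized by its own variance.

Section 2 sets out the estimator. Section 3 states the results and explains two places where the printed conditions must be read as the original proof uses them. Section 4 offers closing remarks. Appendix A contains the proofs, and Appendix B gives counterexamples to the two literal readings.

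## 2 Averaging Machine Learning

We observe $y=\mu+e\in\mathbb R^T$. Throughout, the errors $e_1,\dots,e_T$ are independent given the predictors $X$, with mean zero and variances $\sigma_t^2$. Like Qiu et al. (2023), we argue conditionally on $X$.[1] We keep their numbering of the conditions.

**Condition C.1** *For $m=1,\dots,M_T$, candidate $m$ estimates $\mu$ by $P_{(m)}y$, where the $T\times T$ matrix $P_{(m)}$ depends only on $X$.*

Let $\mathcal W=\{w\in[0,1]^{M_T}:\sum_m w_m=1\}$ and $P(w)=\sum_m w_mP_{(m)}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The loss, the risk and the minimum risk are

$$
L_T(w)=\|P(w)y-\mu\|^2,\qquad R_T(w)=\mathbb E L_T(w),\qquad \xi_T=\inf_{w\in\mathcal W}R_T(w).
$$

With residuals $\hat e(w)=y-P(w)y$ and $\hat\sigma^2(w)=\|\hat e(w)\|^2/T$, the four criteria are

$$
\begin{aligned}
C_1(w)&=\|\hat e(w)\|^2+2\sigma^2\operatorname{trace}P(w), &
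C_1'(w)&=\|\hat e(w)\|^2+2\hat\sigma^2(w)\operatorname{trace}P(w),\\
C_2(w)&=\|\hat e(w)\|^2+2\sum_t\sigma_t^2P_{tt}(w), &
C_2'(w)&=\|\hat e(w)\|^2+2\sum_t\hat e_t(w)^2P_{tt}(w).
\end{aligned}
$$

The first row is for errors with a common variance $\sigma^2$, and the primed criteria are the feasible ones. We call a criterion *asymptotically optimal* if every measurable minimizer $\hat w$ of it over $\mathcal W$ satisfies

$$
\frac{L_T(\hat w)}{\inf_{w\in\mathcal W}L_T(w)}\xrightarrow{p}1\qquad\text{as }T\to\infty. \tag{1}
$$

[1] For random $X$, the conditions are assumed to hold almost surely. Conditional convergence in probability then gives unconditional convergence by dominated convergence. Independence enters the original proof through its fourth-moment identity and through Whittle's inequality.

## 3 Asymptotic Optimality of MAML

The homoskedastic case uses the following conditions. Constants do not depend on $t$ or $T$.

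**Condition C.2** *$\sigma_t^2=\sigma^2>0$ and $\mathbb Ee_t^4\le v$ for all $t$.*

**Condition C.3** *$\max_m|\operatorname{trace}P_{(m)}|=O(T^{1/2})$.*

**Condition C.5** *$\max_m\|P_{(m)}\|^2\le c_1$.*

**Condition C.7** *$M_T^2/\xi_T\to0$.*

Qiu et al. (2023) impose two more conditions, neither of which we use. Their C.4 requires $\operatorname{trace}(P_{(m)}P_{(s)}^\top)$ to be nonnegative, and bounded away from zero when $m=s$. Their C.6 bounds $\operatorname{trace}(P_{(m)}^2)$ and $\operatorname{trace}\{(P_{(s)}^\top P_{(m)})^2\}$ by a constant times $\operatorname{trace}(P_{(m)}^\top P_{(m)})$.

For heteroskedastic errors, the relevant conditions are as follows.

**Condition C.8** *$\mathbb Ee_t^4\le v$ for all $t$.*

**Condition C.8′** *$\mathbb Ee_t^4\le K\sigma_t^2<\infty$ for all $t$.*

**Condition C.9** *$\max_m\max_t|(P_{(m)})_{tt}|=O(T^{-1/2})$.*

These conditions differ from the printed ones in two respects. First, C.3 and C.9 are printed without absolute values, although the original proof uses them as bounds on absolute values. The distinction disappears when the diagonal entries are nonnegative. Example 2 shows that the one-sided versions do not suffice for the feasible criteria.

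Second, the printed Theorem 2 lists C.8 and not C.8′. Its proof applies the homoskedastic argument to $e_t/\sigma_t$, which calls for a bound $\mathbb E(e_t/\sigma_t)^4\le v'$. That bound and C.8 imply C.8′ with $K=v'\sqrt v$. Condition C.8′ also follows from C.8 whenever the variances are bounded away from zero. Example 1 shows that the theorem is false for general smoothers under C.8 alone.

**Theorem 1** *Under Conditions C.1, C.2, C.5 and C.7, the criterion $C_1$ is asymptotically optimal. If C.3 also holds, so is $C_1'$.*

**Theorem 2** *Under Conditions C.1, C.5, C.7 and C.8′, the criterion $C_2$ is asymptotically optimal. If C.9 also holds, so is $C_2'$.*

These are conclusions (24)–(27) of Qiu et al. (2023). We prove them together in Appendices A.1 and A.2.

The leading application is least squares support vector regression (LSSVR). Its smoother is $(G+\lambda I_T)^{-1}G$, where $G$ is a positive semidefinite kernel matrix and $\lambda>0$. For smoothers of this kind, C.8 is enough.[2]

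**Corollary 3** *Suppose that every $P_{(m)}$ is symmetric with eigenvalues in $[0,1]$, as for least squares, ridge regression and LSSVR. Under Conditions C.1, C.7, C.8 and C.9, both $C_2$ and $C_2'$ are asymptotically optimal.*

[2] Corollary 3 of Qiu et al. (2023) is a different statement, which lists an eigenvalue condition on the basis matrices and omits C.9. We make no claim about that version.

## 4 Conclusion

Under the conditions of Theorems 1 and 2, asymptotic optimality follows from a variance calculation at one weight and a count of dimensions. The count also explains Condition C.7: $M_T^2$ bounds the dimension of the space spanned by the centered losses. When that dimension is smaller, the same proof needs less, as the remark in Appendix A.2 illustrates. We do not settle whether $M_T/\xi_T\to0$ suffices for arbitrary smoothers under fourth moments.

## References

BELLEC, P. C. (2018): "Optimal Bounds for Aggregation of Affine Estimators," *Annals of Statistics*, 46, 30–59.

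CHEN, X. (2007): "A New Generalization of Chebyshev Inequality for Random Vectors," arXiv:0707.0805.

HANSEN, B. E. (2007): "Least Squares Model Averaging," *Econometrica*, 75, 1175–1189.

LI, K.-C. (1987): "Asymptotic Optimality for $C_p$, $C_L$, Cross-validation and Generalized Cross-validation: Discrete Index Set," *Annals of Statistics*, 15, 958–975.

NAVARRO, J. (2013): "A Simple Proof for the Multivariate Chebyshev Inequality," arXiv:1305.5646.

PENG, J. (2025): "Mallows-type Model Averaging: Non-asymptotic Analysis and All-subset Combination," arXiv:2505.02637.

——— (2026): "Optimal Rates for Aggregation of Affine Estimators," arXiv:2609.07166.

QIU, Y., W. WANG, T. XIE, J. YU, AND X. ZHANG (2023): "Boosting Store Sales Through Machine Learning-Informed Promotional Decisions," *Working Paper*, October 20.

SCHEFFÉ, H. (1953): "A Method for Judging All Contrasts in the Analysis of Variance," *Biometrika*, 40, 87–104.

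WAN, A. T., X. ZHANG, AND G. ZOU (2010): "Least Squares Model Averaging by Mallows Criterion," *Journal of Econometrics*, 156, 277–283.

WHITTLE, P. (1960): "Bounds for the Moments of Linear and Quadratic Forms in Independent Variables," *Theory of Probability & Its Applications*, 5, 302–305.

ZHANG, X. (2021): "A New Study on Asymptotic Optimality of Least Squares Model Averaging," *Econometric Theory*, 37, 388–407.

# APPENDIX

## A Related Proofs

### A.1 Necessary Lemmas

The first lemma turns a variance bound at each weight into a uniform bound. The second supplies the variance bound.

**Lemma 1** *Let $F(w)$ be a polynomial of degree at most two in $w$ with square-integrable random coefficients. If $\xi_T>0$ and $\operatorname{var}F(w)\le cR_T(w)$ for each $w\in\mathcal W$, then*

$$
\mathbb E\sup_{w\in\mathcal W}\left\{\frac{F(w)-\mathbb EF(w)}{R_T(w)}\right\}^2\le\frac{cM_T^2}{\xi_T}.
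$$

**Proof.** Since $\sum_mw_m=1$, we can write $F(w)-\mathbb EF(w)=\sum_{m,s}w_mw_sU_{ms}$ with centered random variables $U_{ms}$. Take a basis $V_1,\dots,V_d$ of their span that is orthonormal for the inner product $\mathbb E(UV)$. Then $d\le M_T^2$. Expanding each $U_{ms}$ in this basis gives, almost surely and for all $w$ at once,

$$
F(w)-\mathbb EF(w)=\sum_{j=1}^d\alpha_j(w)V_j,
$$

where the $\alpha_j(w)$ are nonrandom and $\sum_j\alpha_j(w)^2=\operatorname{var}F(w)\le cR_T(w)$. By the Cauchy–Schwarz inequality, the supremum in the lemma is at most $c\,\xi_T^{-1}\sum_jV_j^2$. This has mean $cd/\xi_T$. ∎

**Lemma 2** *Under Condition C.8′, for any nonrandom $a\in\mathbb R^T$ and $B\in\mathbb R^{T\times T}$,*

$$
\operatorname{var}\{e^\top(a+Be)\}\le2K\,\mathbb E\|a+Be\|^2.
$$

**Proof.** Write

$$
e^\top(a+Be)=\sum_t(a_te_t+B_{tt}e_t^2)+\sum_{s<t}(B_{st}+B_{ts})e_se_t.
$$

The errors are independent and centered, so all these summands are pairwise uncorrelated. Bounding each variance by the second moment and using $(p+q)^2\le2p^2+2q^2$, we get

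$$
\operatorname{var}\{e^\top(a+Be)\}\le2\sum_ta_t^2\sigma_t^2+2\sum_tB_{tt}^2\,\mathbb Ee_t^4+2\sum_{s\ne t}B_{st}^2\sigma_s^2\sigma_t^2. \tag{A1}
$$

From $\sigma_t^4\le\mathbb Ee_t^4\le K\sigma_t^2$ we have $\sigma_t^2\le K$. The right side of (A1) is therefore at most $2K(\|a\|^2+\sum_{s,t}B_{st}^2\sigma_t^2)=2K\,\mathbb E\|a+Be\|^2$. ∎

### A.2 Proofs of Theorems

**Proof of Theorems 1 and 2.** Condition C.2 implies C.8′ with $K=v/\sigma^2$, so Lemma 2 applies in both theorems. Let $(C,C')$ stand for $(C_1,C_1')$ or $(C_2,C_2')$. We abbreviate $P(w)$, $L_T(w)$ and $R_T(w)$ to $P$, $L$ and $R$. We write $o_p(R)$ for a term whose ratio to $R$ tends to zero in probability uniformly over $\mathcal W$. Condition C.7 gives $\xi_T\to\infty$, and C.5 gives $\|P\|^2\le c_1$ by the triangle inequality.

Put $b=P\mu-\mu$ and $z=Py-\mu=b+Pe$. Then $z$ is affine in $w$, and

$$
L=\|z\|^2,\qquad R=\|b\|^2+\mathbb E\|Pe\|^2,\qquad \hat e=e-z.
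$$

*Known variances.* Since $L=\|b\|^2+e^\top P^\top(2b+Pe)$, Lemma 2 shows that at each fixed $w$,

$$
\operatorname{var}L\le2Kc_1\mathbb E\|2b+Pe\|^2\le8Kc_1R,\qquad \operatorname{var}(e^\top z)\le2KR. \tag{A2}
$$

Both $L$ and $e^\top z$ have degree at most two in $w$. Lemma 1 and C.7 thus yield

$$
L=R+o_p(R),\qquad e^\top z-\mathbb E(e^\top z)=o_p(R). \tag{A3}
$$

The penalty in $C$ is $2\sum_t\sigma_t^2P_{tt}=2\mathbb E(e^\top z)$. Hence

$$
C=\|e-z\|^2+2\mathbb E(e^\top z)=\|e\|^2+L+o_p(R). \tag{A4}
$$

*Estimated variances.* Let $D=T^{-1}\operatorname{trace}(P)I_T$ in Theorem 1, and $D=\operatorname{diag}(P_{11},\dots,P_{TT})$ in Theorem 2. In either case $D$ is linear in $w$, and $\delta_T=\sup_w\|D\|=O(T^{-1/2})$ by C.3 or C.9. The penalties in $C$ and $C'$ equal $2\mathbb E(e^\top De)$ and $2(e-z)^\top D(e-z)$, so

$$
C'-C=2\{e^\top De-\mathbb E(e^\top De)\}+2(z-2e)^\top Dz. \tag{A5}
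$$

By Lemma 2 and $\mathbb E\|e\|^2\le KT$,

$$
\operatorname{var}(e^\top De)\le2K^2T\delta_T^2=O(1). \tag{A6}
$$

This is at most $\xi_T\le R$ for large $T$, so the first term of (A5) is $o_p(R)$ by Lemma 1. For the second term,

$$
|(z-2e)^\top Dz|\le\delta_TL+2\delta_T\|e\|\sqrt L=o_p(R), \tag{A7}
$$

because $\delta_T\to0$, $\delta_T\|e\|=O_p(1)$, $L=R+o_p(R)$ and $R\ge\xi_T\to\infty$. Thus $C'=\|e\|^2+L+o_p(R)$ as well.

*Comparison.* Let $\Gamma$ be $C$ or $C'$, with minimizer $\hat w$. By (A3), with probability tending to one, $L\ge R/2$ throughout $\mathcal W$. Therefore $\eta_T=\sup_w|\Gamma-\|e\|^2-L|/L$ tends to zero in probability. On the event that $L\ge R/2$ throughout $\mathcal W$ and $\eta_T<1$, every $w\in\mathcal W$ satisfies

$$
(1-\eta_T)L_T(\hat w)\le\Gamma(\hat w)-\|e\|^2\le\Gamma(w)-\|e\|^2\le(1+\eta_T)L_T(w).
$$

The ratio in (1) then lies between $1$ and $(1+\eta_T)/(1-\eta_T)$, which proves both theorems. ∎

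**Remark.** The proof of Lemma 1 gives the dimension $d$ in place of $M_T^2$, and $d\le M_T$ when $F$ is affine in $w$. Suppose that the smoothers are symmetric and that every product $P_{(m)}P_{(s)}$ lies in the span of the matrices $P_{(j)}$ and $P_{(j)}^2$. The centered loss then lies in the span of the centered versions of $y^\top P_{(j)}y$, $y^\top P_{(j)}^2y$ and $\mu^\top P_{(j)}y$. So $d\le3M_T$, and both theorems hold with C.7 weakened to $M_T/\xi_T\to0$.

This covers nested projections. It also covers LSSVR with one kernel matrix and distinct penalties $\lambda_m$, for which $(\lambda_m-\lambda_s)P_{(m)}P_{(s)}=\lambda_mP_{(m)}-\lambda_sP_{(s)}$.

### A.3 Proof of Corollary 3

Condition C.5 holds with $c_1=1$. The preceding proof used C.8′ only through Lemma 2 and the bound $\sigma_t^2\le K$. Under C.8, the latter holds with $K=\sqrt v$, and (A1) gives Lemma 2 with the extra term $2v\sum_tB_{tt}^2$.

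The lemma was applied with $B=P^2$, $P$ and $D$. Since $P$ is symmetric with eigenvalues in $[0,1]$, we have $0\le(P^2)_{tt}\le P_{tt}=D_{tt}\le\delta_T$. The extra term is thus at most $2vT\delta_T^2=O(1)$, which is below $\xi_T$ for large $T$. The variances in (A2) and (A6) are still at most a constant times $R$, and the rest of the proof is unchanged. ∎

## B Further Details on the Conditions

The two examples below justify our reading of the conditions and play no part in the proofs. Both have two candidates with weights $(1-u,u)$, and $T\ge4$. We write $S_n$ for the $n\times n$ cyclic shift matrix. Condition C.6 needs no separate check, since it follows from C.5 and $\operatorname{trace}(B^2)\le\operatorname{trace}(B^\top B)$.

**Example 1 (C.8 cannot replace C.8′ in Theorem 2).** Let $\mu=(1,1,0,\dots,0)^\top$, and let $e_1,e_2$ be symmetric random signs. For $t\ge3$, let $e_t$ take each of the values $\pm\sqrt t$ with probability $1/(2t^2)$, and be zero otherwise. All errors are independent. Then $\mathbb Ee_t^4=1$ for every $t$, and $\sigma_t^2=1/t$ for $t\ge3$. Take the block-diagonal smoothers

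$$
P_{(1)}=\operatorname{diag}(0_{2\times2},S_{T-2}),\qquad P_{(2)}=\operatorname{diag}(S_2,S_{T-2}).
$$

They have norm one and zero diagonals, and $\operatorname{trace}(P_{(m)}P_{(s)}^\top)\ge T-2$. Moreover, $\xi_T\ge\sum_{t=3}^T1/t\to\infty$. Hence C.1 and C.4–C.9 all hold as printed.

The event $\{e_1\ne e_2,\ e_3=\dots=e_T=0\}$ has probability $\frac12\prod_{t=3}^T(1-t^{-2})\ge\frac13$. On this event,

$$
C_2=C_2'=4+4u^2,\qquad L_T=1+(2u-1)^2.
$$

Both criteria select $u=0$, and the ratio in (1) equals $2$. So neither criterion is asymptotically optimal.

**Example 2 (C.3 and C.9 need absolute values).** Let $\mu=0$, let the errors be independent symmetric random signs, and take $P_{(1)}=S_T$ and $P_{(2)}=-I_T$. The largest trace and the largest diagonal entry are both zero, so the one-sided versions of C.3 and C.9 hold. The other conditions hold as well, since both matrices are orthogonal, $\operatorname{trace}(P_{(1)}P_{(2)}^\top)=0$ and $\xi_T=T/2$. Here

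$$
C_1'=C_2'=(1-2u)\,\|(1+u)e-(1-u)S_Te\|^2.
$$

The squared norm is at most $4T$, with equality at $u=1$. The unique minimizer is therefore $u=1$, whose loss is $T$. The loss at $u=1/2$ is $(T-e^\top S_Te)/2=T/2+O_p(T^{1/2})$ by Lemma 2. Thus (1) fails for both feasible criteria.
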